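# $\ell_{1,p}$-Norm Regularization beyond $p=2$: Sharp Hölder Exponents and an Error Bound Threshold at $(3+\sqrt5)/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a smooth, locally strongly convex function of $Ax$ regularized by an $\ell_{1,p}$-norm with non-overlapping groups. The Euclidean error bound is known to hold for all such problems when $p\in[1,2]$ or $p=\infty$, and for no other $p$. We show that if the residual may be computed in any constant positive semidefinite metric, then the threshold moves from $2$ to exactly $(3+\sqrt5)/2$. Up to this value the metric $A^TA$ always works. For every larger finite $p$, one problem in four variables, with a piecewise quadratic loss, defeats all constant metrics. More precisely, we determine the best Hölder order $\gamma\le1$ for every $p$ and every number of groups. The same exponent governs the pointwise sensitivity of regularized least squares to the response and to the regularization parameter. For losses with a locally Lipschitz Hessian, it also governs the worst-case progress of one proximal Newton step.

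## 1. Introduction

Group-sparse models are commonly fitted by solving

$$\min_{x\in\mathbb R^n}F(x):=h(Ax)+P(x),\qquad P(x)=\sum_{J\in\mathcal J}\omega_J\|x_J\|_p.\tag{1}$$

Here $A\in\mathbb R^{m\times n}$ is a design matrix, $h$ is a smooth convex loss, $\mathcal J$ partitions $\{1,\dots,n\}$ into $N$ groups, and $\omega_J>0$. An error bound (EB) for (1) estimates the distance to the solution set by the length of a proximal step. Such bounds underlie stopping rules, convergence rates and sensitivity analysis.

For the Euclidean proximal step, the EB condition was established for polyhedral regularizers by Luo & Tseng (1992) and for $p=2$ by Tseng (2010). Zhou, Zhang & So (2015) settled the remaining values of $p$ by studying the set-valued mapping

$$\Sigma(y,g)=\{x\mid Ax=y,\ -g\in\partial P(x)\}.$$

They proved that $\Sigma$ is upper Lipschitz continuous at the optimum when $p\in[1,2]\cup\{\infty\}$, and they gave a counterexample to the EB condition for each $p\in(2,\infty)$. The approach was developed further by Zhou & So (2017), Drusvyatskiy & Lewis (2018) and Li & Li (2026). Nghia & Pham (2026) characterized isolated calmness of regularized least squares with respect to the response and the regularization parameter. They assume a quadratic growth property of $P$ that can fail when $p>2$.

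For $p\in(2,\infty)$, Lindstrom, Lourenço & Pong (2021) obtained optimal error bounds for $p$-cones and deduced Kurdyka–Łojasiewicz exponents for regularized least squares. However, $F$ can grow as slowly as the $p$-th power of the distance to the solution set. The usual passage from growth to stability then gives Hölder order $1/(p-1)$, or $2/p$ if the strong convexity of $h$ is used. This argument cannot give a Lipschitz estimate for any $p>2$.

There is nevertheless room for improvement. The counterexample of Zhou et al. (2015) moves $g$ out of the range of $A^T$. A change in the response or in the regularization parameter never does this, and neither does a proximal step in the metric $A^TA$. We therefore ask how far their results extend when $g$ stays in that range.

To state the answer, let $p\in(2,\infty)$ and $q=p/(p-1)$, and put

$$\theta_j=q^{-j},\qquad \mu_j=\min\{\theta_j,1-\theta_j\},\qquad \mu_*=\frac1{2q}.$$

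For $N\ge2$, define

$$\gamma(p,N)=\frac{1}{p\,\max\{\mu_*,\mu_1,\dots,\mu_N\}}.\tag{2}$$

Set $\gamma(p,N)=1$ if $N=1$ or $p\in[1,2]\cup\{\infty\}$. Some values are listed below.

| $p$ | $5/2$ | $3$ | $2+\sqrt2$ | $4$ | $5$ |
|---|---|---|---|---|---|
| $\gamma(p,2)$ | $1$ | $3/4$ | $2-\sqrt2$ | $4/7$ | $1/2$ |
| $\gamma(p,N)$, $N\ge3$ | $1$ | $3/4$ | $2-\sqrt2$ | $4/7$ | $25/61$ |
| $2/p$ | $4/5$ | $2/3$ | $2-\sqrt2$ | $1/2$ | $2/5$ |

Our first result is that the restriction of $\Sigma$ is upper Hölder continuous of order $\gamma(p,N)$. This requires no uniqueness, rank or strict complementarity assumption. Whenever $\gamma(p,N)<1$, a design with entries in $\{0,\pm1\}$ shows that the order is best possible. For $N\ge2$ and finite $p$, the order equals $1$ exactly when

$$p\le p_0:=\frac{3+\sqrt5}{2}\approx2.618.$$

For $p\in(2,\infty)$, it is strictly larger than $2/p$ except at the isolated values $p=1/(1-2^{-1/j})$, $2\le j\le N$. The case $N=1$ is essentially the pointwise Lipschitz continuity of best approximation in finite-dimensional $\ell_p$, which goes back to Holmes & Kripke (1968). The threshold arises from the interaction between groups.

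Our second result is that $\gamma(p,N)$ is also the best order in $(0,1]$ that an EB condition in a constant metric can guarantee. This remains true when the metric is chosen with full knowledge of the problem. We then derive sharp estimates for proximal Newton steps, regularization paths and noisy responses. For $p\in(2,\infty)$ the positive results use a metric that is singular when $A$ has a kernel, so they do not imply linear convergence of the Euclidean proximal gradient method.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\operatorname{dist}$ is the associated distance, $A_i$ is the $i$-th column of $A$, and $a_+=\max\{a,0\}$. We write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on the fixed data but not on the point or the size of the perturbation. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. Preliminaries

### 2.1. Basic Setup

Let $f(x)=h(Ax)$, and let $\mathcal X$ be the solution set of (1). We work under the hypotheses of Zhou et al. (2015).

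**Assumption 1** *The function $h:\mathbb R^m\to\mathbb R$ has a Lipschitz continuous gradient and is strongly convex on every compact convex set. Moreover, $\mathcal X\ne\emptyset$.*

For $p\in(1,\infty)$ with conjugate exponent $q$, define $v(u)_i=\operatorname{sgn}(u_i)|u_i|^{q-1}$. The equality case of Hölder's inequality gives the following description of $\partial P$; see Proposition 3 of Zhou et al. (2015).

**Lemma 1** *Let $p\in(1,\infty)$. Then $u\in\partial P(x)$ if and only if, for every $J\in\mathcal J$,*

$$\|u_J\|_q\le\omega_J,\qquad x_J=t_Jv(u_J)$$

*for some $t_J\ge0$ that vanishes when $\|u_J\|_q<\omega_J$. If $\omega_J=1$, then $t_J=\|x_J\|_p$.*

### 2.2. Error Bound Condition in a General Metric

For a symmetric matrix $H\succeq0$, the set of proximal steps at $x$ is

$$R_H(x)=\operatorname*{argmin}_{d\in\mathbb R^n}\Big\{\langle\nabla f(x),d\rangle+P(x+d)+\tfrac12d^THd\Big\}.$$

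Equivalently, $d\in R_H(x)$ if and only if

$$-\nabla f(x)-Hd\in\partial P(x+d).\tag{3}$$

**Definition 1** *Problem (1) satisfies the EB condition of order $\gamma\in(0,1]$ in the metric $H$ if there are $\kappa>0$ and a neighborhood $\mathcal U$ of $\mathcal X$ such that*

$$\operatorname{dist}(x,\mathcal X)\le\kappa\|d\|^\gamma\qquad\text{for all }x\in\mathcal U,\ d\in R_H(x).$$

*When no order is mentioned, it is $1$.*

The classical condition corresponds to $H=I$. All positive definite metrics give steps of comparable length (Tseng & Yun, 2009), so any improvement must come from a singular $H$.

### 2.3. The Restricted Solution Mapping

Define

$$\Gamma(y,z):=\Sigma(y,-A^Tz)=\{x\mid Ax=y,\ A^Tz\in\partial P(x)\}.$$

Since $P$ is a norm, every $x\in\Gamma(y,z)$ satisfies $P(x)=\langle z,y\rangle$. In particular, the values of $\Gamma$ are compact.

**Definition 2** *Suppose that $\Gamma(\bar y,\bar z)\neq\emptyset$, and write $\delta=\|(y,z)-(\bar y,\bar z)\|$. The mapping $\Gamma$ is upper Hölder continuous of order $\gamma$ at $(\bar y,\bar z)$ if*

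$$\operatorname{dist}(x,\Gamma(\bar y,\bar z))\lesssim\delta^\gamma$$

*for all $x\in\Gamma(y,z)$ with $\delta$ sufficiently small.*

The next lemma connects $\Gamma$ to perturbations of (1), and the proposition after it records the properties of (2) that we need. Both are proved in the supplementary material.

**Lemma 2** *Under Assumption 1, let $\bar x\in\mathcal X$, $\bar y=A\bar x$ and $\bar z=-\nabla h(\bar y)$. Then $\mathcal X=\Gamma(\bar y,\bar z)$. If $\Gamma(y,z)\ne\emptyset$ and $\varepsilon:=z+\nabla h(y)$ is sufficiently small, then $\delta\lesssim\|\varepsilon\|$.*

**Proposition 1** *Let $p\in(2,\infty)$ and $N\ge2$.*

*(i) We have $2/p\le\gamma(p,N)\le1$. Equality holds on the left if and only if $q^j=2$ for some $j\le N$.*

*(ii) We have $\gamma(p,N)=1$ if and only if $p\le p_0$. If $p>p_0$, then $p\mu_2>1$.*

*(iii) Let $p_1\approx4.365$ be the root of $(p-1)^3=2p^2$ in $(1,\infty)$. For $N\ge3$, we have $\gamma(p,N)>1/2$ if and only if $p<p_1$.*

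## 3. Upper Hölder Continuity of $\Gamma$

**Theorem 1** *For every $p\in[1,\infty]$, the mapping $\Gamma$ is upper Hölder continuous of order $\gamma(p,N)$ at every point $(\bar y,\bar z)$ where it is non-empty.*

For $p\in[1,2]\cup\{\infty\}$, this follows from Zhou et al. (2015, Section 4.1 and Theorem 2), who show that $\Sigma$ is upper Lipschitz continuous wherever it is non-empty and bounded. For the rest of the section, let $p\in(2,\infty)$. After rescaling each group of variables and the corresponding columns of $A$, we may assume that $\omega_J=1$ for all $J$.

We use a weak form of the conformal decomposition of Rockafellar (1969). A proof is included in the supplementary material.

**Lemma 3** *For every subspace $V\subseteq\mathbb R^k$ there is $\chi\ge1$ with the following property. If $g\in V$ and $g_i\ne0$, then there is $c\in V$ with $|c_i|=1$ such that, whenever $c_l\ne0$,*

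$$\operatorname{sgn}(c_l)=\operatorname{sgn}(g_l),\qquad |c_l|\le\chi,\qquad |g_l|\ge|g_i|/\chi.$$

Take $x\in\Gamma(y,z)$ with $\delta>0$ small. Put $u=A^Tz$ and $\bar u=A^T\bar z$, so that $\|u-\bar u\|\lesssim\delta$. Define

$$\mathcal T=\{J\in\mathcal J\mid\|\bar u_J\|_q=1\},\qquad Z=\Big\{i\in\bigcup_{J\in\mathcal T}J\ \Big|\ \bar u_i=0\Big\}.$$

By Lemma 1, $x_J=0$ for $J\notin\mathcal T$. The numbers $t_J=\|x_J\|_p$ are bounded, because their sum is $\langle z,y\rangle$.

For $J\in\mathcal T$, let $v^J\in\mathbb R^n$ be $v(\bar u_J)$ padded with zeros. Since $v$ is smooth in each non-zero coordinate,

$$x=\sum_{J\in\mathcal T}t_Jv^J+w+r,\qquad\|r\|\lesssim\delta,\tag{4}$$

where $w$ agrees with $x$ on $Z$ and vanishes elsewhere. Moreover, $\Gamma(\bar y,\bar z)$ consists of the vectors $\sum_J t'_Jv^J$ with $t'$ in the non-empty polyhedron

$$T=\Big\{t'\in\mathbb R_+^{\mathcal T}\ \Big|\ \sum_Jt'_JAv^J=\bar y\Big\}.$$

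Fix $\bar t\in T$. Applying $A$ to (4) gives

$$\sum_{J\in\mathcal T}(t_J-\bar t_J)Av^J+\sum_{i\in Z}x_iA_i=\varepsilon,\qquad\|\varepsilon\|\le C_1\delta,\tag{5}$$

where $\varepsilon=y-\bar y-Ar$ and $C_1$ is a constant.

Let $W=\max_{i\in Z}|x_i|$, with $W=0$ if $Z$ is empty. By Hoffman's (1952) bound, the distance from a point to a non-empty polyhedron is at most a constant times its constraint violation. Thus (5) gives $\operatorname{dist}(t,T)\lesssim W+\delta$, and (4) yields

$$\operatorname{dist}(x,\Gamma(\bar y,\bar z))\lesssim W+\delta.\tag{6}$$

It remains to estimate $W$. The main step is to show that a large coordinate in $Z$ either has a very small dual value or leads to a group with a much larger one.

**Lemma 4** *There is $K\ge1$ such that the following holds for all small $\delta$. If $i\in Z$ and $|x_i|>K\delta$, then $N\ge2$. If in addition $|u_i|>K\delta^2$, then some $J\in\mathcal T$ with $J\cap Z\ne\emptyset$ satisfies*

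$$t_J\ge\frac{|x_i|}{K},\qquad\max_{l\in J\cap Z}|u_l|^q\ge\frac{|u_i|}{K}.\tag{7}$$

**Proof** By (5), the vector $(t-\bar t,x_Z,\varepsilon)$ lies in the fixed subspace

$$V=\Big\{(c,c',c'')\ \Big|\ \sum_{J\in\mathcal T}c_JAv^J+\sum_{l\in Z}c'_lA_l=c''\Big\}.$$

Apply Lemma 3 at the entry $x_i$ to obtain $(c,c',c'')\in V$ with $|c'_i|=1$. If $K\ge\chi C_1$, every entry of $\varepsilon$ is smaller in absolute value than $|x_i|/\chi$. Hence $c''=0$, that is,

$$\sum_Jc_JAv^J+\sum_{l\in Z}c'_lA_l=0.\tag{8}$$

We have $\langle v^J,\bar u\rangle=\|v^J\|_p=1$. Hölder's inequality therefore gives $\rho_J:=1-\langle v^J,u\rangle\ge0$. Taking the inner product of (8) first with $\bar z$ and then with $z$, we find

$$\sum_Jc_J=0,\qquad\sum_Jc_J\rho_J=\sum_{l\in Z}c'_lu_l.$$

A non-zero $c'_l$ has the sign of $x_l$, which is the sign of $u_l$. The last sum is thus at least $|u_i|>0$, so some $J$ has $c_J\rho_J\ge|u_i|/N$. For this group $c_J>0$, and $\sum_Jc_J=0$ forces $N\ge2$. Lemma 3 also gives

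$$\rho_J\ge\frac{|u_i|}{N\chi},\qquad t_J\ge t_J-\bar t_J\ge\frac{|x_i|}{\chi}.$$

Since $t_J>0$, we have $\|u_J\|_q^q=1=\|\bar u_J\|_q^q$. Expanding $|u_l|^q$ around $\bar u_l\ne0$ for $l\in J\setminus Z$, we obtain

$$\sum_{l\in J\cap Z}|u_l|^q\ge q\rho_J-C_2\delta^2$$

for a constant $C_2$. If $|u_i|>K\delta^2$ and $K\ge2N\chi C_2$, the right-hand side is at least $|u_i|/(2N\chi)$. Taking also $K\ge2nN\chi$ proves (7). □

**Proof of Theorem 1** If $W\le K\delta$, the result follows from (6). By Lemma 4, this covers $N=1$. Suppose then that $W>K\delta$, and put $E=W^p$. Since $|u_l|\lesssim\delta$ on $Z$, we may take $\delta$ so small that $E\le1$ and $K|u_l|^{q-1}<1$ for all $l\in Z$.

We construct indices $i_1,i_2,\ldots$ in $Z$. Choose $i_1$ with $|x_{i_1}|=W$. As long as

$$|x_{i_k}|>K\delta\quad\text{and}\quad|u_{i_k}|>K\delta^2,\tag{9}$$

apply Lemma 4 to $i_k$, and let $i_{k+1}$ attain the maximum in (7). Then

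$$|u_{i_{k+1}}|^q\ge|u_{i_k}|/K>|u_{i_k}|^q.$$

Each chosen index, including $i_1$, maximizes $|u_l|$ over the part of its group that lies in $Z$. These maxima increase strictly, so no group is visited twice. The construction therefore stops at some $i_j$ with $j\le N$.

We claim that, for $k\le j$,

$$|u_{i_k}|\gtrsim E^{\theta_k},\qquad|x_{i_k}|\gtrsim E^{1-\theta_k}.\tag{10}$$

For $k=1$, we have $|x_{i_1}|=E^{1/p}=E^{1-\theta_1}$. Boundedness of $t$ gives $W\lesssim|u_{i_1}|^{q-1}$, and so $|u_{i_1}|\gtrsim W^{p-1}=E^{\theta_1}$. If (10) holds for some $k<j$, then (7) gives $|u_{i_{k+1}}|\gtrsim E^{\theta_{k+1}}$ and

$$|x_{i_{k+1}}|=t_J|u_{i_{k+1}}|^{q-1}\gtrsim E^{1-\theta_k+(q-1)\theta_{k+1}}=E^{1-\theta_{k+1}}.$$

This proves the claim.

At $k=j$, one of the inequalities in (9) fails. Suppose first that $|x_{i_j}|\le K\delta$. As $|u_{i_j}|\lesssim\delta$ in any case, (10) yields

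$$E^{\mu_j}=\max\{E^{\theta_j},E^{1-\theta_j}\}\lesssim\delta.$$

Otherwise $|u_{i_j}|\le K\delta^2$. Then $E^{1/q}\lesssim|u_{i_1}|\le|u_{i_j}|\lesssim\delta^2$, so $E^{\mu_*}\lesssim\delta$. In both cases $W=E^{1/p}\lesssim\delta^{\gamma(p,N)}$, and (6) completes the proof. □

## 4. EB Condition for $\ell_{1,p}$-Regularization in a General Metric

### 4.1. The Metric $A^TA$ Works when $p\le p_0$ or $p=\infty$

**Theorem 2** *Suppose that Assumption 1 holds, and let $H=A^TMA$ with $M\succ0$. Then $R_H(x)$ is non-empty for every $x$, and the EB condition of order $\gamma(p,N)$ holds in the metric $H$. In particular, the EB condition holds for $p\in[1,p_0]\cup\{\infty\}$.*

**Proof** The function $d\mapsto\langle\nabla h(Ax),Ad\rangle+\frac12(Ad)^TMAd$ is bounded below and $P$ is coercive, so $R_H(x)\ne\emptyset$.

Let $d\in R_H(x)$. By (3), $x+d\in\Gamma(y,z)$ with

$$y=A(x+d),\qquad z=-\nabla h(Ax)-MAd.$$

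Since $\|z+\nabla h(y)\|\lesssim\|Ad\|$, Lemma 2 and Theorem 1 give

$$\operatorname{dist}(x+d,\mathcal X)\lesssim\|Ad\|^{\gamma(p,N)}$$

whenever $\|d\|$ is below a fixed positive number. The triangle inequality gives the required bound for such $d$. For larger $d$, it is immediate on the set $\{x\mid\operatorname{dist}(x,\mathcal X)\le1\}$. The last assertion follows from Proposition 1(ii). □

### 4.2. The Order $\gamma(p,N)$ Is Attained

Let $p\in(2,\infty)$. The construction in the proof of Theorem 1 can stop in two ways, and we give one example for each. Chains of constraints are a familiar source of Hölder exponents (Sturm, 2000). Here the primal quantities shrink along the chain while the dual quantities grow, so the worst chain need not be the longest.

In both examples there are $j$ groups $(\xi_k,\eta_k)\in\mathbb R^2$. The coordinates of $y=Ax$ are numbered $0,\dots,j$, with standard basis $e_0,\dots,e_j$.

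**Example 1.** Let $j\ge2$, let all weights be $1$, and set

$$y_0=\sum_{k=1}^j\xi_k,\qquad y_k=\eta_k-\xi_{k+1}\quad(1\le k<j),\qquad y_j=\eta_j.$$

The first block of $A^Tz$ is $(z_0,z_1)$, and the $k$-th is $(z_0-z_{k-1},z_k)$ for $k\ge2$. Put $\gamma'=1/(p\mu_j)$.

**Example 2.** Let $j=2$, let the weights be $1$ and $2^{1/q}$, and set

$$y_0=\xi_1+\xi_2+\eta_2,\qquad y_1=\eta_1-\xi_2-\eta_2,\qquad y_2=\xi_2-\eta_2.$$

The blocks of $A^Tz$ are $(z_0,z_1)$ and $(z_0-z_1+z_2,\ z_0-z_1-z_2)$. Put $\gamma'=1/(p\mu_*)$.

Both matrices have full row rank. We take $\bar y=\bar z=e_0$ and $\bar x=(1,0,\dots,0)$. At $z=e_0$, Lemma 1 forces every $\eta_k$ to vanish in Example 1, and it forces $\eta_1=0$ and $\xi_2=\eta_2$ in Example 2. It follows that $\Gamma(e_0,e_0)=\{\bar x\}$ in both cases.

Additional groups with zero columns vanish on every $\Gamma(y,z)$ and do not affect the arguments below. For $p>p_0$ and $N\ge2$, Proposition 1(ii) shows that the maximum in (2) is not attained by $\mu_1=1/p$. We can therefore choose an example with exactly $N$ groups and $\gamma'=\gamma(p,N)$. We call it *extremal*.

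**Lemma 5** *In either example, let $x\in\Gamma(y,z)$ with $\delta$ small. Then*

$$0\le1-z_0\le\delta^q,\qquad y_jz_j\ge0,\qquad|y_j|+|z_j|\lesssim\|x-\bar x\|^{1/\gamma'}+\delta^q.\tag{11}$$

*Consequently, along any family of such points with parameter $s\to0$,*

$$\delta\lesssim|s|\lesssim|y_j|+|z_j|\quad\Longrightarrow\quad\|x-\bar x\|\gtrsim|s|^{\gamma'}.\tag{12}$$

**Proof** Put $E=\|x-\bar x\|^p$. By Theorem 1, we may assume that $\|x-\bar x\|\le1/2$ and $\delta\le1/4$. The first group then has norm at least $1/2$. Lemma 1 gives

$$z_0^q+|z_1|^q=1,\qquad|z_1|\le(2|\eta_1|)^{p-1}\lesssim E^{\theta_1}.$$

Hence $0\le1-z_0\le1-z_0^q=|z_1|^q\le\delta^q$. For $k\ge2$, put $a_k=z_0-z_{k-1}\in[1/2,5/4]$. By convexity,

$$1-a_k^q\le q(1-a_k)\le q\big(|z_1|^q+|z_{k-1}|\big)\lesssim E+|z_{k-1}|.\tag{13}$$

Consider Example 1. Lemma 1 gives $|z_k|^q\le1-a_k^q$, so (13) and induction yield $|z_k|\lesssim E^{\theta_k}$. The same lemma gives $\eta_kz_k\ge0$ and

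$$|\eta_k|=\xi_k\big(|z_k|/a_k\big)^{q-1}\le2\big(|\eta_{k-1}|+\delta\big)|z_k|^{q-1}.$$

We start from $|\eta_1|\le E^{1-\theta_1}$ and use both $|z_k|\lesssim E^{\theta_k}$ and $|z_k|\le\delta$. A second induction then gives $|\eta_k|\lesssim E^{1-\theta_k}+\delta^q$. Therefore $|y_j|+|z_j|\lesssim E^{\mu_j}+\delta^q$, which proves (11).

In Example 2, Lemma 1 gives

$$(a_2+z_2)^q+(a_2-z_2)^q\le2.$$

The function $a\mapsto a^q$ is strongly convex on $[1/4,2]$. Together with (13), this gives $z_2^2\lesssim1-a_2^q\lesssim E^{1/q}$. Moreover,

$$y_2=t_2\big[(a_2+z_2)^{q-1}-(a_2-z_2)^{q-1}\big]$$

with $t_2\ge0$ bounded. Thus $y_2z_2\ge0$ and $|y_2|\lesssim|z_2|\lesssim E^{\mu_*}$, which again proves (11).

Finally, (12) follows from (11) because $|s|^q=o(|s|)$. □

For real $s$, choose any

$$x(s)\in\operatorname*{argmin}_x\Big\{\tfrac12\|Ax-2e_0-se_j\|^2+P(x)\Big\}.$$

Then $x(s)\in\Gamma(y,z)$ with $y=Ax(s)$ and $z=2e_0+se_j-y$. In particular, $y_j+z_j=s$. Lemma 2, applied to the loss $\frac12\|y-2e_0\|^2$, gives $\delta\lesssim|s|$. Theorem 1 and Lemma 5 now show that, as $s\to0$,

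$$x(s)\to\bar x,\qquad\|x(s)-\bar x\|\gtrsim|s|^{\gamma'},\qquad y_j\text{ lies between }0\text{ and }s.\tag{14}$$

This proves that Theorem 1 is sharp.

**Corollary 1** *Let $p\in(p_0,\infty)$ and $N\ge2$. In an extremal example, $\Gamma$ is not upper Hölder continuous at $(e_0,e_0)$ of any order larger than $\gamma(p,N)$.*

### 4.3. Every Constant Metric Fails when $p\in(p_0,\infty)$

If $h$ is quadratic, one proximal step in the metric $\nabla^2f$ solves the problem. To rule out all metrics at once, we use the asymmetric square loss

$$h(y)=\tfrac12\|y-2e_0\|^2+\tfrac12(y_j)_+^2.\tag{15}$$

Since $\nabla h(e_0)=-e_0$, Assumption 1 holds and $\mathcal X=\{\bar x\}$.

**Theorem 3** *Let $p\in(p_0,\infty)$ and $N\ge2$. For an extremal example with loss (15), there is no $H\succeq0$ in which the EB condition holds with an order larger than $\gamma(p,N)$. Moreover, Example 1 with $j=2$ and loss (15), which has four variables, violates the EB condition in every metric $H\succeq0$.*

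**Proof** We show that in either example, if $\gamma'<1$, then no order larger than $\gamma'$ is possible. By Proposition 1(ii), this gives both assertions.

Fix $H\succeq0$, and put $a=A^Te_j$ and $B=A^TA-H$. There are $d_0\in\mathbb R^n$ and $(\alpha,\beta)\ne(0,0)$ such that

$$Bd_0=\alpha a,\qquad a^Td_0=\beta.$$

Indeed, if $a$ is in the range of $B$, we can take $\alpha=1$. Otherwise, as $B$ is symmetric, some $d_0\in\ker B$ has $a^Td_0\ne0$.

For real $c$, define

$$\Phi_c(\lambda)=\alpha\lambda-(c-\beta\lambda)_+.$$

The function $\Phi_0$ is positively homogeneous. It is not identically zero, because $\Phi_0(1)+\Phi_0(-1)=-|\beta|$, and $\Phi_0(\lambda)=\alpha\lambda$ when $\beta=0$. Choose $\lambda_0\in\{\pm1\}$ with $\Phi_0(\lambda_0)\neq0$, and let $s\to0$ through values with the sign of $\Phi_0(\lambda_0)$.

Put $c=a^Tx(s)$. By (14), $c$ lies between $0$ and $s$. Hence $\Phi_c(0)/s\le0$, and $|\Phi_c-\Phi_0|\le|s|$ everywhere. At $\lambda_1=2s\lambda_0/\Phi_0(\lambda_0)$ we have $\Phi_0(\lambda_1)=2s$, so $\Phi_c(\lambda_1)/s\ge1$. The intermediate value theorem provides $\lambda$ with

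$$\Phi_c(\lambda)=s,\qquad|\lambda|\lesssim|s|.$$

Let $d=\lambda d_0$ and $x=x(s)-d$. Then

$$\begin{aligned}-\nabla f(x)-Hd&=A^T\big(2e_0-Ax(s)\big)+Bd-(c-\beta\lambda)_+\,a\\&=A^T\big(2e_0+se_j-Ax(s)\big)\in\partial P(x(s)).\end{aligned}$$

By (3), $d\in R_H(x)$. We have $\|d\|\lesssim|s|$, while (14) and $\gamma'<1$ give $x\to\bar x$ and $\operatorname{dist}(x,\mathcal X)\gtrsim|s|^{\gamma'}$. This excludes every order larger than $\gamma'$. □

## 5. Convergence and Sensitivity Estimates

Throughout this section, $\gamma=\gamma(p,N)$.

### 5.1. Proximal Newton Method

A proximal Newton step replaces $x$ by $x^+=x+d$, where $d\in R_H(x)$ and $H=\nabla^2f(x)$. Local quadratic convergence is known under strong convexity (Lee et al., 2014) and, for a regularized step, under the Euclidean EB condition (Yue et al., 2019). Neither hypothesis is needed below.

**Corollary 2** *Suppose that Assumption 1 holds and that $h$ has a locally Lipschitz Hessian. For all $x$ near $\mathcal X$, every proximal Newton step satisfies*

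$$\operatorname{dist}(x^+,\mathcal X)\lesssim\operatorname{dist}(x,\mathcal X)^{2\gamma}.$$

*For $p\in(p_0,\infty)$ and $N\ge2$, there is such a problem for which the reverse inequality holds along a line segment ending at its unique solution.*

**Proof** Let $\hat y=Ax$ and $M=\nabla^2h(\hat y)$. Near $\mathcal X$, the matrices $M$ are bounded and uniformly positive definite. We have $x^+\in\Gamma(y,z)$ with $y=Ax^+$ and $z=-\nabla h(\hat y)-M(y-\hat y)$. Therefore

$$z-\bar z+M(y-\bar y)=\nabla h(\bar y)-\nabla h(\hat y)-M(\bar y-\hat y).\tag{16}$$

The right-hand side is $O(\|\hat y-\bar y\|^2)$. Monotonicity of $\partial P$ gives $\langle z-\bar z,y-\bar y\rangle\ge0$. Taking the inner product of (16) with $y-\bar y$, we get $\|y-\bar y\|\lesssim\|\hat y-\bar y\|^2$. By (16) again,

$$\delta\lesssim\|\hat y-\bar y\|^2\lesssim\operatorname{dist}(x,\mathcal X)^2,$$

and Theorem 1 gives the upper bound.

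For the reverse inequality, take an extremal example with

$$h(y)=\tfrac12\|y-2e_0\|^2+\tfrac12(y_j-\sin y_j).$$

The Hessian lies between $\frac12I$ and $\frac32I$, and $\mathcal X=\{\bar x\}$. Choose $d_0$ with $Ad_0=e_j$, and let $x=\bar x+\lambda d_0$. Coordinate $j$ of (16) reads

$$z_j+\big(1+\tfrac12\sin\lambda\big)y_j=\tfrac12(\lambda\sin\lambda+\cos\lambda-1)=\tfrac14\lambda^2+O(\lambda^4).$$

Applying (12) with $s=\lambda^2$ gives $\|x^+-\bar x\|\gtrsim|\lambda|^{2\gamma}$. □

By Proposition 1, the one-step estimate is quadratic for all these problems exactly when $p\le p_0$ or $p=\infty$. It is superlinear for all of them exactly when $p<p_1$ or $p=\infty$. In the latter range, $\operatorname{dist}(x,\mathcal X)\le2\|d\|$ near $\mathcal X$. This does not conflict with Theorem 3, since here the loss is smoother and the metric varies with $x$. For $p\in(p_1,\infty)$, one step can increase the distance to the solution by an arbitrarily large factor.

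These lower bounds concern single steps. Along a trajectory started near $\mathcal X$, the proof shows that $Ax^k$ converges quadratically for every $p$.

### 5.2. Regularization Paths and Noisy Responses

For $\tau>0$, let

$$\mathcal X(b,\tau)=\operatorname*{argmin}_x\Big\{\tfrac12\|Ax-b\|^2+\tau P(x)\Big\}.$$

**Corollary 3** *Fix $A$, $\bar b$ and $\bar\tau>0$. For $(b,\tau)$ near $(\bar b,\bar\tau)$, every $x\in\mathcal X(b,\tau)$ satisfies*

$$\operatorname{dist}\big(x,\mathcal X(\bar b,\bar\tau)\big)\lesssim\big(\|b-\bar b\|+|\tau-\bar\tau|\big)^\gamma.$$

*Let $p\in(p_0,\infty)$ and $N\ge2$. There is an instance on which this order is attained by moving $b$ in any direction outside one hyperplane. There is also an instance on which it is attained by moving $\tau$ alone.*

**Proof** Put $y=Ax$ and $z=(b-y)/\tau$, so that $x\in\Gamma(y,z)$. Comparing the objective values at $x$ and $0$ gives $\|y-b\|\le\|b\|$. For $h(y)=\|y-\bar b\|^2/(2\bar\tau)$, it follows that

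$$\|z+\nabla h(y)\|\lesssim\|b-\bar b\|+|\tau-\bar\tau|.$$

Lemma 2 and Theorem 1 give the upper bound.

Now take an extremal example with $\tau=1$ and $b=2e_0+s\zeta$, where $\zeta_j\ne0$. Then $\delta\lesssim|s|$ and $y_j+z_j=s\zeta_j$, so (12) gives $\|x-\bar x\|\gtrsim|s|^\gamma$.

For the last assertion, add row $j$ of the extremal design to row $0$, and use the response $2e_0-e_j$. In terms of the original $y=Ax$, the loss is

$$h(y)=\tfrac12(y_0+y_j-2)^2+\tfrac12\sum_{0<k<j}y_k^2+\tfrac12(y_j+1)^2.$$

It satisfies $\nabla h(e_0)=-e_0$, so the solution at $\tau=1$ is $\bar x$. A solution at $\tau$ belongs to $\Gamma(y,z)$ with $z=-\nabla h(y)/\tau$. As $y$ stays bounded, Lemma 2 gives $\delta\lesssim|\tau-1|$. Subtracting coordinate $0$ of $\tau z=-\nabla h(y)$ from coordinate $j$ and using (11), we obtain

$$y_j+\tau z_j=\tau z_0-1=\tau-1+O(\delta^q).$$

Thus (12) applies with $s=\tau-1$. □

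For a concrete case, take $p=3$, groups $\{1,2\}$ and $\{3,4\}$ with unit weights, and

$$A=\begin{pmatrix}1&0&1&1\\0&1&-1&0\\0&0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\0\\-1\end{pmatrix}.$$

The solutions satisfy $\|x_\tau-(1,0,0,0)\|\asymp|\tau-1|^{3/4}$ as $\tau\to1$. By Corollary 3, no regularization path has such a singularity at a positive $\tau$ when $p\le p_0$.

There is also a statistical interpretation. Fix $A$ and $\tau$, and let $b$ be the mean of $\nu$ independent observations with law $\mathcal N(\bar b,I)$. Then $b=\bar b+\nu^{-1/2}\zeta$ with $\zeta$ standard normal. The distance from the estimator to the population solution set $\mathcal X(\bar b,\tau)$ is therefore $O(\nu^{-\gamma/2})$ in probability. In an extremal example this order is exact, because the lower bound above is uniform on each event $\{1/\Lambda\le|\zeta_j|\le\|\zeta\|\le\Lambda\}$. Hence the rate $\nu^{-1/2}$ holds for all fixed designs, groupings and means if and only if $p\le p_0$ or $p=\infty$.

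## 6. Supplementary Material

### 6.1. Proof of Lemma 2

Optimality gives $\bar x\in\Gamma(\bar y,\bar z)$. If $\Gamma(y,z)\ne\emptyset$, monotonicity of $\partial P$ yields $\langle z-\bar z,y-\bar y\rangle\ge0$. With $r=\|y-\bar y\|$, this implies

$$\langle\nabla h(y)-\nabla h(\bar y),y-\bar y\rangle\le r\|\varepsilon\|.$$

Let $\sigma>0$ be a modulus of strong convexity of $h$ on the unit ball around $\bar y$. The derivative of $h$ along the segment from $\bar y$ to $y$ is non-decreasing, so the left-hand side is at least $\sigma r\min\{r,1\}$. If $\|\varepsilon\|<\sigma$, we conclude that $r\le\|\varepsilon\|/\sigma$. Lipschitz continuity of $\nabla h$ then gives $\|z-\bar z\|\lesssim\|\varepsilon\|$.

Taking $\varepsilon=0$ shows that $\mathcal X\subseteq\Gamma(\bar y,\bar z)$. Conversely, every point of $\Gamma(\bar y,\bar z)$ satisfies the optimality condition of (1). □

### 6.2. Proof of Proposition 1

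(i) We have $\mu_1=1/p$, $\mu_*<1/2$ and $\mu_j\le1/2$. The last inequality is an equality exactly when $q^j=2$.

(ii) For $p>2$, the condition $p\le p_0$ is equivalent to $(p-1)^2\le p$, that is, to $\theta_2\le1/p$. When it holds, $\mu_j\le\theta_2\le1/p$ for all $j\ge2$. Also $p\mu_*=(p-1)/2<1$, so $\gamma(p,N)=1$. When it fails, both $\theta_2$ and $1-\theta_2$ exceed $1/p$, so $p\mu_2>1$.

(iii) The function $p\theta_3=(p-1)^3/p^2$ is increasing and equals $2$ at $p_1\in(4,5)$. For $p<p_1$, we have

$$p\mu_1=1,\qquad p\mu_2\le2-\frac1p,\qquad p\mu_*<2,\qquad p\mu_j\le p\theta_3<2\quad(j\ge3).$$

Hence $\gamma(p,N)>1/2$. For $p\ge p_1$, we have $p\theta_3\ge2$. Since $\theta_1>3/4$, we also have $p(1-\theta_3)=1+\theta_1+\theta_2>2$. Thus $p\mu_3\ge2$. □

### 6.3. Proof of Lemma 3

For each closed orthant $O$, fix a finite generating set of the polyhedral cone $V\cap O$. Let $S$ be the total number of these generators. Let $\Lambda\ge1$ bound the ratio between the absolute values of any two non-zero entries of a generator.

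Write $g$ as a sum of at most $S$ non-negative multiples of generators belonging to one orthant. No cancellation occurs in any coordinate. Some term $c$ therefore has $|c_i|\ge|g_i|/S$. Each non-zero entry $c_l$ has the sign of $g_l$ and satisfies

$$|c_l|\le\Lambda|c_i|,\qquad|g_l|\ge|c_l|\ge\frac{|c_i|}{\Lambda}\ge\frac{|g_i|}{S\Lambda}.$$

Dividing $c$ by $|c_i|$ proves the lemma with $\chi=S\Lambda$. □
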